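\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\paragraph*{Proof{\rm.}}}{\hfill$\Box$\bigskip}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Order Statistics of Latin Hypercube Samples:\\
Confidence and Minimum Sample Size in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The binomial formula for the confidence of an order statistic assumes
independent samples. We extend it to Latin hypercube samples, for general
ranks and quantile levels and for an arbitrary measurable function of any
number of independent parameters. Let $\ep$ be the tolerated exceedance
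probability and $1-\delta\ge 2/3$ the confidence. Suppose that
$N(1-\ep)\ge C\ln(1/\delta)$, where $C$ is an absolute constant that we do not
compute. We prove that a one-sided guarantee given by the formula for the
$(k+1)$-th largest of $N-2$ independent observations also holds for the
$(k+1)$-th largest of $N$ Latin hypercube observations. One additional sample
suffices when $\ep$ is bounded away from $1/2$, with a constant depending on
the distance. Both numbers are optimal, the second sample being forced by a
parity obstruction at the median. The condition on $N$ is automatic for small
$\ep$ and cannot be dropped in general. For fixed $\ep\ne1/2$ and fixed
confidence above $2/3$, we also determine the worst-case loss of confidence to
leading order. No continuity assumption is made.
\end{abstract}

\section{Introduction}

In the probabilistic approach to robust control, the worst-case value of an
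uncertain quantity is replaced by the largest of finitely many sampled values.
Khargonekar and Tikku \cite{KT} and Tempo, Bai and Dabbene \cite{TBD} showed
that the required number of samples does not depend on the number of uncertain
parameters. Chen and Zhou \cite{CZ} treated every order statistic, so that
performance can be traded against risk, and identified when the sample size is
minimal. Their bounds belong to the theory of distribution-free tolerance
limits of Wilks \cite{Wilks} and Scheff\'e and Tukey \cite{ST}. They ask
nothing of the quantity except measurability, but the samples must be
independent.

When each evaluation is expensive, one often uses instead the Latin hypercube
sampling of McKay, Beckman and Conover \cite{MBC}. It removes the additive part
of the variance \cite{Stein}, and Owen \cite{Owen97} showed that the mean of
$N$ such samples never has a larger variance than the mean of $N-1$ independent
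ones. Confidence statements are harder to obtain. In fixed dimension there are
a central limit theorem \cite{Owen92}, a Berry--Esseen bound \cite{Loh}, and
asymptotic results for quantiles \cite{AW,DN}. Gnewuch and Hebbinghaus
\cite{GH} proved Chernoff-type bounds for differences of anchored boxes, with a
factor $e^d$ in dimension $d$. Doerr and Gnewuch \cite{DG} showed that negative
dependence fails even for these sets. Barvinok and Samorodnitsky \cite{BS}
estimated the relevant multidimensional permanents within a polynomial factor
in fixed dimension. The permanent inequality of Bristiel and Caputo \cite{BC},
applied one coordinate at a time, gives dimension-free Chernoff bounds at the
price of about $N/\ln N$ samples.

None of these results says whether the binomial confidence formula itself may
be used with a Latin hypercube, or how many additional samples this costs. We
answer this question for confidence $1-\delta\ge2/3$, under the condition
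$N(1-\ep)\ge C\ln(1/\delta)$. Uniformly in the dimension, the quantity and the
rank, the cost is at most two samples. It is at most one sample if the
exceedance probability $\ep$ stays away from $1/2$, with $C$ depending on the
distance. Neither number can be lowered. The constants come from a compactness
argument, and we have no numerical values for them. The closest model for our
result is Hoeffding's theorem \cite{Hoeffding} that independent trials with
unequal success probabilities have lighter tails than the binomial law with the
same mean. That theorem covers a Latin hypercube in dimension one.

Section 2 states the problem and reduces it to counting. Section 3 proves the
distribution inequality on which the results rest. Section 4 derives the
confidence bounds and shows that they are sharp. Sample sizes are treated in
Section 5, and ranges and quantile intervals in Section 6.

\section{Problem Formulation and Motivations}

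Let $q$ be a vector of $d$ independent uncertain parameters. After a quantile
transformation of each component, we may take $q$ uniform on $[0,1)^d$. Write
$[N]=\{1,\dots,N\}$. A \emph{Latin hypercube sample} $q^1,\dots,q^N$ is given
by
\[
q^i_t=\frac{\pi_t(i)-1+U_{it}}{N},\qquad i\in[N],\ t\in[d],
\]
where the $\pi_t$ are uniform permutations of $[N]$, the $U_{it}$ are uniform
on $[0,1)$, and all are independent. Let $u$ be a real measurable function, and
let $\hat u_1\le\dots\le\hat u_N$ be the ordered values $u(q^i)$. For
$0\le k<N$ and $\ep\in(0,1)$ we study the \emph{risk}
\begin{equation}\label{risk}
\Pb\big\{\,\Pb_q\{u(q)>\hat u_{N-k}\}>\ep\,\big\},
\end{equation}
where $q$ is independent of the sample. The confidence is one minus the risk.
Lower limits are obtained by replacing $u$ with $-u$.

\subsection{Robustness Analysis}

Typical choices of $u(q)$ are the spectral abscissa of a closed-loop matrix and
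the $H_\infty$ norm of a stable transfer function. The choice $k=0$ estimates
the worst case, and a larger $k$ certifies a better performance level with less
confidence. These functions need not be monotone or smooth in $q$, their
distributions may have atoms, and $d$ may exceed $N$. We therefore seek bounds
that are uniform in $u$ and $d$.

\subsection{Worst-Case Risk}

For a measurable $A\subseteq[0,1)^d$, let $S_A$ be the number of sample points
in $A$, and put
\[
\Lambda_{N,\ep}(k):=\sup_{d\ge1}\ \sup_{\operatorname{vol}(A)\ge\ep}\Pb\{S_A\le k\}.
\]
This is nonincreasing in $\ep$. Passing to subsets shows that it suffices to
consider sets of volume exactly $\ep$.

\begin{lemma}\label{reduce}
The supremum of \eqref{risk} over all $d$ and all measurable $u$ equals
$\Lambda_{N,\ep}(k)$.
\end{lemma}

\begin{pf}
Let $F_u$ be the distribution function of $u(q)$, and let
$\gamma=\min\{x:F_u(x)\ge1-\ep\}$. The set $A=\{u\ge\gamma\}$ has volume at
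least $\ep$, and the event in \eqref{risk} is
$\{\hat u_{N-k}<\gamma\}=\{S_A\le k\}$. Conversely, given $A$ of volume $\ep$,
take $u(q)=2\cdot\one_A(q)+q_1$. Then $F_u$ is continuous, and the event in
\eqref{risk} agrees almost surely with $\{S_A\le k\}$.
\end{pf}

\section{Distribution Inequality}

Put $p=1-\ep$ and
\[
b_N(k)=\binom Nk\ep^kp^{N-k},\qquad
B_N(k)=B_{N,\ep}(k)=\sum_{j\le k}b_N(j),
\]
with $b_N(-1)=0$. The known result for independent samples is the following
\cite[Theorem 3]{CZ}.

\begin{theorem}\label{iid}
For independent samples, the risk \eqref{risk} is at most $B_N(k)$, with
equality if $F_u$ is continuous.
\end{theorem}

\begin{remark}\rm
Removing one sample changes this bound by
\begin{equation}\label{step}
B_{N-1}(k)-B_N(k)=\ep\,b_{N-1}(k).
\end{equation}
For small $\ep$ this is far below the error of a normal approximation or a
Chernoff bound. We shall therefore expand the law of $S_A$ around the binomial
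law itself.
\end{remark}

Divide the cube into $N^d$ cells of side $1/N$. For a square integrable $f$,
regard its cell averages as a function on $[N]^d$ with the uniform measure.
Let $\sum_{T\subseteq[d]}f_T$ be the orthogonal ANOVA decomposition of this
function, and put $f^{[l]}=\sum_{|T|=l}f_T$. Norms are $L^2$ norms. In each
coordinate, the cell indices of $q^1$ and $q^2$ form a uniform pair of distinct
elements of $[N]$. Hence, for real $f$ and $g$,
\begin{equation}\label{pair}
\E f(q^1)g(q^2)=\sum_{l\ge0}\Big(\frac{-1}{N-1}\Big)^{l}\langle f^{[l]},g^{[l]}\rangle .
\end{equation}

Fix $A$ of volume $\ep$ and write
\[
S=S_A,\quad a=\one_A-\ep,\quad \sigma^2=\ep p,\quad \lambda=N\sigma^2,\quad
v=\|a^{[1]}\|^2,\quad V=Nv\le\lambda .
\]
Let $\beta_{tj}$ be the mean of $a$ over the $j$-th slab of coordinate $t$.
Then $\sum_j\beta_{tj}=0$ and $\sum_{t,j}\beta_{tj}^2=V$. Define
\[
G_s=\binom Ns\E\prod_{i\le s}a(q^i),\qquad G(y)=\sum_{s=0}^NG_sy^s .
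\]
Since $z^{\one_A}=p+\ep z+(z-1)a$ and the sample is exchangeable,
\begin{equation}\label{Z}
Z(z):=\E z^S=(p+\ep z)^NG(y),\qquad y=\frac{z-1}{p+\ep z}.
\end{equation}
This is the Krawtchouk expansion, which Roos \cite{Roos} used for independent
trials. We have $G_0=1$ and $G_1=0$, and \eqref{pair} gives
\begin{equation}\label{G2}
G_2=-\frac V2+\xi,\qquad |\xi|\le\frac{N\sigma^2}{2(N-1)} .
\end{equation}

\subsection{Bounds for the Expansion}

The next inequality is the block form, due to Barthe, Cordero-Erausquin, Ledoux
and Maurey \cite{BCLM}, of an inequality of Carlen, Lieb and Loss \cite{CLL}.
We include their semigroup argument.

\begin{lemma}\label{BL}
Let $I_1,\dots,I_s\subseteq[N]$ be disjoint, and let $F_i\ge0$ depend only on
the restrictions of $\pi_1,\dots,\pi_d$ to $I_i$. Then
$\E\prod_iF_i\le\prod_i\|F_i\|$.
\end{lemma}

\begin{pf}
We may assume $F_i>0$. Let $\vartheta$ range over the maps that exchange two
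entries of one $\pi_t$, and let
$\mathcal LF=\sum_\vartheta(F\circ\vartheta-F)$. This operator commutes with
each $\vartheta$, so $f_i=e^{x\mathcal L}(F_i^2)$ still depends only on the
restrictions to $I_i$. Put $\Psi=\prod_i\sqrt{f_i}$. Each $\vartheta$ changes
at most two of the $f_i$. The inequality of arithmetic and geometric means
therefore gives
\[
\frac{d}{dx}\E\Psi
=\sum_\vartheta\E\Big[\Psi\sum_i\frac12\Big(\frac{f_i\circ\vartheta}{f_i}-1\Big)\Big]
\ge\sum_\vartheta\E(\Psi\circ\vartheta-\Psi)=0 .
\]
As $x\to\infty$, $\Psi$ tends to $\prod_i\|F_i\|$.
\end{pf}

\begin{lemma}\label{moment}
Let $1\le s\le N$ and $n=\lfloor N/s\rfloor$. For bounded real
$f_1,\dots,f_s$,
\[
\Big|\E\prod_{i\le s}f_i(q^i)\Big|\le
\prod_{i\le s}\Big(\sum_{l\ge0}n^{-l}\|f_i^{[l]}\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{pf}
Choose disjoint sets $I_i\ni i$ of size $n$, and condition on the subgrids
$\Omega_i=\prod_t\pi_t(I_i)$. The points $q^1,\dots,q^s$ become independent,
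with $q^i$ uniform on the cells of $\Omega_i$. The expectation is therefore
$\E\prod_if_i(\Omega_i)$, where $f(\Omega)$ denotes the average of $f$ over
$\Omega$.

Draw two cells independently from $\Omega_i$. Independently in each coordinate,
their indices are equal with probability $1/n$ and otherwise form a uniform
pair of distinct indices. As in \eqref{pair},
\begin{equation}\label{subgrid}
\E f(\Omega_i)^2=\sum_l\Big(\frac1n-\frac{1-1/n}{N-1}\Big)^l\|f^{[l]}\|^2
\le\sum_ln^{-l}\|f^{[l]}\|^2 .
\end{equation}
Now apply Lemma \ref{BL} to $|f_i(\Omega_i)|$.
\end{pf}

Since $n\ge N/(2s)$ and $\binom Ns\le(eN/s)^s$, every bounded real $f$ of mean
zero satisfies
\begin{equation}\label{coef}
\binom Ns\Big|\E\prod_{i\le s}f(q^i)\Big|
\le\Big(\frac{15N\|f^{[1]}\|^2}{s}+30\|f\|^2\Big)^{s/2}.
\end{equation}
In particular $|G_s|\le(30V/s)^{s/2}+(60\sigma^2)^{s/2}$. We sum this using
$s^s\ge s!$ and the Cauchy--Schwarz bound
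$\sum_jx^j/\sqrt{j!}\le\sqrt2\,e^{x^2}$. For complex $y$ with
$\sigma^2|y|^2\le1/240$, the result is
\begin{equation}\label{growth}
|G(y)|\le2e^{30V|y|^2},\qquad
|G(y)-1-G_2y^2|\le K\big((V+\sigma^2)|y|^2\big)^{3/2}e^{30V|y|^2},
\end{equation}
where $K$ is absolute.

\begin{lemma}\label{product}
Let $N\to\infty$, and let $d$, $A$ and $y\in\mathbb C$ vary so that
$V|y|^2=O(1)$ and $\sigma y\to0$. Then
$G(y)-\prod_{t,j}(1+y\beta_{tj})\to0$.
\end{lemma}

\begin{pf}
Let $e_s$ be the $s$-th elementary symmetric polynomial. If real numbers $x_j$
have sum zero, then $|\prod_j(1+\zeta x_j)|\le\exp(|\zeta|^2\sum_jx_j^2/2)$ for
all complex $\zeta$. Cauchy's estimate gives
\begin{equation}\label{es}
|e_s(x)|\le\Big(\frac es\sum_jx_j^2\Big)^{s/2}.
\end{equation}
(Han and Niles-Weed \cite{HN} use sharper bounds of this kind for one
permutation.) By \eqref{coef} and \eqref{es}, the terms of both polynomials are
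dominated by a fixed summable sequence. So it suffices to show that
$(G_s-e_s(\beta))y^s\to0$ for each fixed $s$.

In $G_s$, replace the factors $a$ by $a^{[1]}$ one at a time. By Lemma
\ref{moment}, the total change is $O_s(\sigma(V+\sigma^2)^{(s-1)/2})$.
Independence of the permutations gives
\[
\binom Ns\E\prod_{i\le s}a^{[1]}(q^i)
=\sum_{s_1+\dots+s_d=s}\frac{(N)_s}{\prod_t(N)_{s_t}}\prod_te_{s_t}(\beta_{t\cdot}),
\]
where $(N)_s$ is the falling factorial. Each ratio is $1+O_s(1/N)$, and the sum
without the ratios is $e_s(\beta)$. Terms with some $s_t=1$ vanish. Moreover
$\sum_t(\sum_j\beta_{tj}^2)^{l/2}\le V^{l/2}$ for $l\ge2$. Hence, by
\eqref{es}, the sum of the absolute values of the terms is $O_s(V^{s/2})$.
Both errors tend to zero after multiplication by $y^s$.
\end{pf}

The next lemma shows that main effects reduce the generating function even when
$V$ is large. Its proof is a truncated form of the scaling of an array to
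uniform marginals; compare \cite{BS}.

\begin{lemma}\label{gain}
There is an absolute $K$ such that, for $\tau\in[0,1]$ with $\ep\tau^2\le1/K$,
\[
Z(1-\tau)\le(1+K\ep\tau^2)(1-\ep\tau)^Ne^{-V\tau^2/24}.
\]
\end{lemma}

\begin{pf}
We work on $[N]^d$. Let $h$ be the cell average of $\tau\one_A$, so that
$Z(1-\tau)=\E\prod_i(1-h(q^i))$ and $\|h\|^2\le\ep\tau^2$. Let $\mathcal A$ be
the space of additive functions of mean zero. Every $\phi\in\mathcal A$
satisfies $\sum_i\phi(q^i)=0$.

Put $\omega(x)=(e^x-ex)\one_{\{x>1\}}$. The functional
$\E[(1-h)e^\phi+h\,\omega(\phi)]$ is at least $\E\,\omega(\phi)$, which tends to
infinity as $\|\phi\|\to\infty$ in $\mathcal A$. Let $\phi$ be a minimizer in
$\mathcal A$, and put $w=e^\phi$. Then
\[
g:=(1-h)w+h(w-e)_+=w-h\min(w,e)
\]
is orthogonal to $\mathcal A$, that is, $g^{[1]}=0$. Since $g\ge(1-h)w\ge0$ and
$\prod_iw(q^i)=1$, we have $Z(1-\tau)\le\E\prod_ig(q^i)$.

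From $g^{[1]}=0$ we get $\|w^{[1]}\|\le e\|h\|$. The function $w$ is a product
of independent factors, and $M=\E w\ge1$. Therefore
\[
\Var w\le M^2\big(e^{\|w^{[1]}\|^2/M^2}-1\big)\le e^{e^2\|h\|^2}-1 .
\]
It follows that $\Var g=O(\|h\|^2)$, while $\E g\ge1-e\|h\|$. Expanding the
product and applying \eqref{coef} to $g/\E g-1$, we obtain
\[
Z(1-\tau)\le(\E g)^N\big(1+O(\ep\tau^2)\big).
\]

It remains to show that $\Gamma:=1-\ep\tau-\E g\ge\tau^2v/24$. Since
$\E g\phi=0$,
\[
\Gamma=\E\big[(1-h)(w\phi-w+1)+h(w-e)_+(\phi-1)\big].
\]
Let $\psi=h^{[1]}/12$. The following inequalities hold pointwise:
\begin{align*}
(w-1)\psi&\le(w\phi-w+1)+\psi(e^\psi-1),\\
(w-e)_+\psi&\le(w-e)_+(\phi-1)+e\,\psi(e^\psi-1).
\end{align*}
The first follows from $e^\psi\ge w(1+\psi-\phi)$ and
$e^\psi-1\le\psi e^\psi$. The second is immediate unless $\psi>\phi-1>0$, and
in that case $w-e\le e(e^\psi-1)$. Add them with weights $1-h$ and $h$ and take
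expectations:
\[
\frac{\tau^2v}{12}=\E(g+h-1)\psi\le\Gamma+e\,\E\psi e^\psi .
\]
Now $\psi$ is a sum of independent centered terms $\psi_t$ with $|\psi_t|\le1$.
They satisfy $\E\psi_te^{\psi_t}\le2\|\psi_t\|^2$ and
$\E e^{\psi_t}\le e^{\|\psi_t\|^2}$. Thus
$\E\psi e^\psi\le2\|\psi\|^2e^{\|\psi\|^2}$. As
$\|\psi\|^2=\tau^2v/144\le1/576$, we get $e\,\E\psi e^\psi\le\tau^2v/24$, which
proves the claim.
\end{pf}

\subsection{Lattice Effects}

When $\sigma$ is not small, \eqref{growth} controls $Z$ only near $z=1$. The
next lemma treats the rest of the circle. The four-point expression in part
(ii) is familiar from direct sum testing \cite{DiG}.

\begin{lemma}\label{circle}
Suppose $N\to\infty$, $v\to0$ and $\ep\to\ep_*\in(0,1)$. There is $c>0$ such
that the following hold for large $N$.
\begin{itemize}
\item[(i)] $|Z(re^{i\theta})|\le Z(r)e^{-cN\sin^2\theta}+e^{-cN}$ for
$1/2\le r\le1$ and all real $\theta$.
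\item[(ii)] If $\ep_*\ne1/2$, then $|Z(z)|\le e^{-cN}$ whenever $|z|\le1$ and
$|z+1|\le c$.
\end{itemize}
\end{lemma}

\begin{pf}
Form $n=\lfloor N/2\rfloor$ disjoint pairs of sample points. Let $\Omega_j$ be
the subgrid spanned by the $j$-th pair, and let $T_j\in\{0,1,2\}$ be the number
of its points in $A$. Given all the subgrids, the pairs and the unpaired point,
if any, are independent. Put $\chi_j(z)=\E[z^{T_j}\mid\Omega_j]$ and
$Q_j=\Var(T_j\mid\Omega_j)\in[0,1]$.

(i) By \eqref{pair}, $\Var T_j=2\sigma^2+o(1)$. By \eqref{subgrid},
$\Var\E[T_j\mid\Omega_j]\le\sigma^2+v$. Thus $\E Q_j\ge\sigma^2-o(1)$. Lemma
\ref{BL} gives $\E e^{-\sum Q_j}\le(\E e^{-2Q_1})^{n/2}$. So for some $c_1>0$
we have $\sum_jQ_j\ge c_1N$ outside an event of probability $e^{-c_1N}$.

Two conditionally independent copies $T,T'$ of $T_j$ differ with probability at
least $Q_j/2$. When they differ, $1-\cos((T-T')\theta)\ge\frac12\sin^2\theta$.
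Also $r^{T+T'}\ge1/16$. Consequently
\[
|\chi_j(re^{i\theta})|^2\le\chi_j(r)^2\big(1-Q_j\sin^2\theta/64\big).
\]
Multiplying over $j$ and taking expectations proves (i).

(ii) For $|z|\le1$, Lemma \ref{BL} gives
$|Z(z)|\le(\|\chi_1(-1)\|+2|z+1|)^n$. It therefore suffices to rule out
$\E\chi_1(-1)^2\to1$ along a subsequence. Suppose this happens.

Let $f$ be the cell average of $1-2\cdot\one_A$. Its mean tends to
$\mu=1-2\ep_*$, and $0<\mu^2<1$. Let $x,x'$ be the cells of the first pair, and
let $U$ be a uniform random subset of $[d]$. Then
\[
\E\chi_1(-1)^2=\E\,f(x_U,x_{U^c})f(x'_U,x'_{U^c})f(x'_U,x_{U^c})f(x_U,x'_{U^c}).
\]
Apply \eqref{pair} first to the coordinates in $U$ and then to those in $U^c$.
Making $x$ and $x'$ independent thus changes the expectation by at most
$2/(N-1)$. For fixed $U$, the new expectation is the sum of the fourth powers
of the singular values of the kernel $f(x_U,x_{U^c})$. Their squares sum to
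$\|f\|^2\le1$. Hence the largest singular value tends to $1$ in probability. In
other words, $\|f\|\to1$, and with probability $1-o(1)$ the function $f$ is
within $o(1)$ of a product $f_1(x_U)f_2(x_{U^c})$ of unit vectors.

Let $\mathcal T$ be a random subset of $[d]$ with
$\Pb\{\mathcal T=T\}=\|f_T\|^2/\|f\|^2$. For each $U$ just described, the sets
$\mathcal T\cap U$ and $\mathcal T\cap U^c$ are independent up to $o(1)$ in
total variation, because this holds exactly for a product.

Fix $\ell$, and color the coordinates independently and uniformly with $2\ell$
colors. Let $\mathcal J$ be the set of colors that occur in $\mathcal T$.
Averaged over colorings,
\[
\Pb\{|\mathcal J|=1\}\le\Pb\{|\mathcal T|=1\}+\frac1{2\ell}=\frac1{2\ell}+o(1),
\]
since $v\to0$. The union of any $\ell$ specified color classes is a uniform
random subset of $[d]$. We can therefore fix colorings for which
$\Pb\{|\mathcal J|=1\}\le1/\ell$ and the approximate independence holds for all
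these unions.

Take a subsequential limit of the law of $\mathcal J$. It factors across every
division of the colors into two equal halves. Any set of two or more colors is
split by such a division, so by induction the limit is a product law. Let
$\alpha_i$ be the limiting probability that color $i$ is absent. Then
$\prod_i\alpha_i=\mu^2$, and
\[
\frac1\ell\ge\mu^2\sum_i\Big(\frac1{\alpha_i}-1\Big)\ge\mu^2\ln\frac1{\mu^2}>0 .
\]
This is false for large $\ell$.
\end{pf}

We also need a strict limiting form of Hoeffding's comparison \cite{Hoeffding}.

\begin{lemma}\label{poisson}
Let $X$ be a nonnegative integer random variable with mean $m>k+1$. Suppose
that $\E z^X$ is entire and is a locally uniform limit of real polynomials with
only real zeros. If $X$ is not Poisson, then
$\Pb\{X\le k\}<\Pb\{\mathrm{Poisson}(m)\le k\}$.
\end{lemma}

\begin{pf}
By the Laguerre--P\'olya theorem \cite[Chapter VIII]{Levin},
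\[
\E z^X=c_0z^je^{-\alpha z^2+\gamma z}\prod_{i\ge1}(1+c_iz)e^{-c_iz},
\qquad\alpha\ge0,\quad\sum_{i\ge1} c_i^2<\infty .
\]
There are no positive zeros, so $c_i\ge0$. The logarithmic derivative of
$z^{-j}\E z^X$ is nonnegative on $(0,\infty)$. Letting $z\to\infty$ gives
$\alpha=0$ and $\sum_{i\ge1} c_i\le\gamma$. Hence $X$ is an independent sum of a
Poisson variable and a nonempty countable family of Bernoulli variables with
positive parameters.

We may assume $\Pb\{X\le k\}>0$. Replace one Bernoulli summand, of parameter
$\rho$, by two of parameter $\rho/2$. If $Y$ is the sum of the other summands,
then $\Pb\{X\le k\}$ increases by
\[
\tfrac14\rho^2\big(\Pb\{Y=k\}-\Pb\{Y=k-1\}\big).
\]
We show that this is positive. We have $\E Y>k$, and the support of $Y$ is an
interval of integers, so $\Pb\{Y=k\}>0$. By Darroch's theorem \cite{Darroch}, a
finite sum of independent Bernoulli variables is unimodal, with each mode at
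distance less than $1$ from the mean. So if its mean exceeds $k$, its mass at
$k$ is at least its mass at $k-1$. By approximation, the same holds for the
sums considered here. Apply this to the law of $Y$ tilted by $r^Y$, where $r<1$
is so close to $1$ that the mean still exceeds $k$. We get
$r\,\Pb\{Y=k\}\ge\Pb\{Y=k-1\}$, as required.

Repeatedly halving the largest parameter therefore increases $\Pb\{X\le k\}$
strictly, and the laws converge to $\mathrm{Poisson}(m)$.
\end{pf}

\subsection{Comparison with the Binomial Distribution}

Call a sequence of triples $(N,\ep,k)$ \emph{admissible} if
\[
Np\to\infty,\qquad \ep-k/N=o(p),\qquad B_N(k)\le1/3 .
\]
The last condition implies $k<N\ep$, because a binomial median is at most
$\lceil N\ep\rceil$. When $\ep\to0$, it implies the other two conditions. Write
\[
B=B_N(k),\qquad b=b_N(k),\qquad D=b_{N-2}(k)-b_{N-2}(k-1).
\]
Along an admissible sequence $N-k\sim Np$, and hence
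\begin{equation}\label{ratio}
b_{N-1}(k)\sim b_{N-2}(k)\sim b .
\end{equation}

\begin{theorem}\label{main}
Along every admissible sequence with $\ep\to\ep_*\in[0,1]$, we have $D>0$
eventually, and
\[
\Lambda_{N,\ep}(k)\le
\begin{cases}
B+\big(\tfrac12+o(1)\big)\,\ep(1-\ep)D&\text{if }\ep_*\ne1/2,\\[2pt]
B+\big(\tfrac12+o(1)\big)\,b&\text{if }\ep_*=1/2 .
\end{cases}
\]
\end{theorem}

\begin{pf}
Choose arbitrary dimensions and sets $A$ of volume $\ep$ along the sequence. It
suffices to bound $P:=\Pb\{S\le k\}$, and we may pass to subsequences freely.
Constants may depend on the sequence.

\medskip\noindent\emph{Case 1: $\lambda$ is bounded.}
Then $\ep\to0$, and we may assume that $k$ is constant, $N\ep\to m$ and
$V\to V_*$. Teicher's inequality \cite{Teicher} states that
$\Pb\{\mathrm{Poisson}(x)\le x\}>1/e$ for $x>0$. Since $B\le1/3$, it follows
that $m>k+1$. In particular $D$ has a positive limit.

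By \eqref{Z}, $P$ is the sum over $s$ of $G_s$ times the coefficient of $z^k$
in $(z-1)^s(p+\ep z)^{N-s}/(1-z)$. That coefficient is $B$ for $s=0$, is $D$
for $s=2$, and is at most $2^s$ in absolute value. If $V_*=0$, then
\eqref{coef} gives $P=B+G_2D+o(V+\sigma^2)$, and the assertion follows from
\eqref{G2}.

Suppose $V_*>0$. By \eqref{growth}, we may assume that $G\to G_*$ locally
uniformly in $\mathbb C$. Then $Z(z)\to e^{m(z-1)}G_*(z-1)$. The limit is the
generating function of a variable with mean $m$, which is not Poisson because
$G_*''(0)=-V_*$. By Lemma \ref{product}, it is a limit of polynomials with real
zeros. Lemma \ref{poisson} gives $\lim P<\lim B$.

\medskip\noindent\emph{Preparation for $\lambda\to\infty$.}
Put $\ep'=(k+1)/N$ and $L=N(\ep-\ep')/\sqrt\lambda$. Since $B\le1/3$, the
central limit theorem for the binomial law gives $L\ge0.4$ eventually. Define
$r=1-\tau\in(0,1)$ by $\ep'=\ep r/(p+\ep r)$. The value of $y$ at $z=r$ is
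\[
y_0=-\frac{\tau}{1-\ep\tau}=\frac{\ep'-\ep}{\sigma^2}=-\frac{L}{\sqrt\lambda}.
\]
Admissibility gives $\ep y_0\to0$. Hence $|y_0|\sim\tau$ and $\sigma y_0\to0$,
and $\tau\to0$ if $\ep_*>0$. Set
\[
W=Vy_0^2=\frac{L^2v}{\sigma^2},\quad
\lambda'=N\ep'(1-\ep')=\frac{\lambda r}{(1-\ep\tau)^2},\quad
H=\frac{(p+\ep r)^N}{r^k},\quad R=\frac{H}{\tau\sqrt{\lambda'}} .
\]
Lemma \ref{gain} gives, uniformly for $0\le\zeta\le1$,
\begin{equation}\label{real}
0\le G(\zeta y_0)\le(1+o(1))e^{-W\zeta^2/25}.
\end{equation}

We shall use the estimates
\begin{equation}\label{sizes}
b\asymp\tau R,\qquad B\ge cR,\qquad R\ge cH/L,\qquad
D=b_{N-2}(k)\Big(1-\frac{rk}{k+1}\Big)\ge c\,\tau^2R .
\end{equation}
To check them, note that
$b_N(k-j)=Hr^j\,\Pb\{\mathrm{Bin}(N,\ep')=k-j\}$. Stirling's formula gives the
first estimate, which implies the second if $\tau\ge1/2$. If $\tau<1/2$, then
$\lambda'\to\infty$ and $1/\tau=O(\sqrt{\lambda'})$. By the local limit theorem,
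each $j\le1/\tau$ then contributes at least $cb$ to $B$. The third estimate
follows from $\tau\sqrt{\lambda'}\le L$. The identity for $D$ is a direct
computation, and its lower bound follows from \eqref{ratio}.

On the circle $z=re^{i\theta}$, $|\theta|\le\pi$, define the complex measure
\[
d\kappa=\frac{(p+\ep z)^N}{z^k(1-z)}\frac{d\theta}{2\pi}.
\]
Cauchy's formula gives $P=\int G(y)\,d\kappa$, $B=\int d\kappa$ and
$D=\int y^2d\kappa$. Put $x=\theta\sqrt{\lambda'}$. We have $|1-z|\ge\tau$ and
$|p+\ep z|^N\le(p+\ep r)^Ne^{-\lambda'(1-\cos\theta)}$, so
\begin{equation}\label{kernel}
|d\kappa|\le Re^{-x^2/5}dx .
\end{equation}

Let the \emph{main arc} be the whole circle if $\ep_*\in\{0,1\}$, and the arc
$|\theta|\le1/20$ otherwise. On it, for large $N$, we have $|p+\ep z|\ge0.9$
and $\sigma^2|y|^2\le1/240$, so \eqref{growth} applies. From
$y-y_0=(z-r)/((p+\ep z)(p+\ep r))$ we also obtain there
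\begin{equation}\label{zeta}
y=\zeta y_0,\qquad|\zeta-1|\le2|x|/L\le5|x| .
\end{equation}

The remaining \emph{outer arc} is present only if $0<\ep_*<1$. In that case
\[
\tau\to0,\qquad r^{-k}=He^{o(N)},\qquad b\asymp H/\sqrt N,\qquad D\ge cH/N .
\]
The integral of $(1+N|y|^2)|d\kappa|$ over the outer arc is at most $He^{-cN}$,
which is negligible below. Let $J$ be the integral of $G(y)\,d\kappa$ over the
outer arc. If $v\to0$, then Lemma \ref{circle} and \eqref{real} give
\begin{equation}\label{outer}
J=O(b)=o(R),\qquad\text{and}\qquad |J|\le He^{-cN}\ \text{ if }\ep_*\ne1/2 .
\end{equation}
When there is no outer arc, put $J=0$.

\medskip\noindent\emph{Case 2: $\lambda\to\infty$ and $W\to0$.}
Here $v\to0$ and $(V+\sigma^2)y_0^2\to0$. By \eqref{growth}, \eqref{kernel} and
\eqref{zeta}, the integral of $G(y)-1-G_2y^2$ over the main arc is
$O(((V+\sigma^2)y_0^2)^{3/2}R)$. By \eqref{sizes}, this is
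$o((V+\sigma^2)D)$. Thus
\begin{equation}\label{expansion}
P=B+G_2D+o\big((V+\sigma^2)D\big)+J
\le B+\big(\tfrac12+o(1)\big)\sigma^2D+J .
\end{equation}
If $\ep_*\ne1/2$, then $J=o(\sigma^2D)$ and we are done.

Let $\ep_*=1/2$. Then $D=o(b)$ by the identity in \eqref{sizes}, and we must
show that $J\le(\frac12+o(1))b$. Consider
\[
0\le\Pb\{S=k+1\}=\frac1{2\pi}\int Z(z)z^{-k-1}d\theta .
\]
By \eqref{G2}, \eqref{growth} and \eqref{zeta}, the main arc contributes
$b_N(k+1)+o(b)=(1+o(1))b$. The contribution $J'$ of the outer arc therefore
satisfies $J'\ge-(1+o(1))b$. On the other hand,
\[
J+\frac{J'}2=\frac1{2\pi}\int_{\rm outer}Z(z)z^{-k}\frac{1+z}{2z(1-z)}\,d\theta .
\]
The factor $1+z$ is small near $\theta=\pm\pi$. By Lemma \ref{circle}(i), the
integral is $O((\tau+N^{-1/2})H/\sqrt N)=o(b)$. Hence $J\le(\frac12+o(1))b$.

\medskip\noindent\emph{Case 3: $\lambda\to\infty$, $W\ge w_0>0$, and $L$ is bounded.}
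We may assume $L\to L_*>0$ and $V/\lambda\to\alpha\in(0,1]$. For fixed real
$s$, apply Lemma \ref{product} at $z=e^{is/\sqrt\lambda}$. Since $y\to0$ and
$|\beta_{tj}|\le1$, we get $G(y)\to e^{\alpha s^2/2}$. By \eqref{Z},
$(S-N\ep)/\sqrt\lambda$ converges to a centered normal law of variance
$1-\alpha$, possibly degenerate. Since $(k-N\ep)/\sqrt\lambda\to-L_*<0$, we
conclude that $\lim P<\lim B$.

\medskip\noindent\emph{Case 4: $\lambda\to\infty$, $W\ge w_0>0$, and $L\to\infty$.}
We show that $P<B$ eventually. If $W>L$, then Markov's inequality, \eqref{real}
and \eqref{sizes} give
\[
P\le HG(y_0)\le2He^{-L/25}=o(B).
\]
Assume $W\le L$. Then $v\to0$, so $J=o(R)$. On the main arc, \eqref{growth} and
\eqref{zeta} give
\begin{equation}\label{dom}
|G(y)|\le2\exp\big(60W+240x^2/L\big).
\end{equation}

If $W$ is bounded, the functions $\zeta\mapsto G(\zeta y_0)$ are analytic and
uniformly bounded on $|\zeta|\le2$. By \eqref{zeta}, $G(y)-G(y_0)\to0$
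uniformly for bounded $x$. Dominated convergence and \eqref{real} yield
\[
P=G(y_0)B+o(R)\le\big(e^{-w_0/25}+o(1)\big)B .
\]

If $W\to\infty$, consider the subharmonic function
$W^{-1}\ln(|G(\zeta y_0)|/2)$. It is at most $120$ on $|\zeta|\le2$ by
\eqref{growth}, and at most $-1/100$ on the segment $[1/2,1]$ by \eqref{real}.
The harmonic measure of this segment in the slit disc tends to $1$ as
$\zeta\to1$. By the two-constants theorem \cite[Section 4.3]{Ransford}, there
is an absolute $\eta_1>0$ such that
\[
|G(\zeta y_0)|\le2e^{-W/200}\qquad\text{for }|\zeta-1|\le\eta_1 .
\]
The part $|x|\le\eta_1L/2$ of the main arc thus contributes $o(R)$. On the rest
of the main arc, $W\le L=o(x^2)$ uniformly, so \eqref{dom} gives
$|G(y)|\le2e^{x^2/10}$. By \eqref{kernel}, this part also contributes $o(R)$.
Hence $P=o(B)$.
\end{pf}

\section{Performance and Confidence Tradeoff}

Theorem \ref{main} is precise enough to give an inequality with no error term.
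It allows the rank $N-k$, and hence the certified performance level, to be
chosen from the ordinary binomial tables.

\begin{theorem}\label{trade}
There is an absolute constant $C$, and for each $\eta>0$ a constant $C_\eta$,
with the following property. Let $\ep\in(0,1)$, $0<\delta\le1/3$ and
$0\le k<N$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $B_{N-2,\ep}(k)\le\delta$ and $N(1-\ep)\ge C\ln(1/\delta)$;
\item[(b)] $B_{N-1,\ep}(k)\le\delta$, $|\ep-1/2|\ge\eta$ and
$N(1-\ep)\ge C_\eta\ln(1/\delta)$.
\end{itemize}
Then $\Lambda_{N,\ep}(k)\le\delta$. Consequently, for a Latin hypercube sample
in any dimension and any measurable $u$,
\[
\Pb\big\{\Pb_q\{u(q)>\hat u_{N-k}\}\le\ep\big\}\ge1-\delta,\qquad
\Pb\big\{\Pb_q\{u(q)<\hat u_{k+1}\}\le\ep\big\}\ge1-\delta .
\]
\end{theorem}

\begin{pf}
(a) If no $C$ works, there is a sequence with
\[
\frac{Np}{\ln(1/\delta)}\to\infty,\qquad B_{N-2}(k)\le\delta<\Lambda_{N,\ep}(k).
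\]
Decrease $\ep$ until $B_{N-2}(k)=\delta$. This preserves the other properties.
Put $\Delta=\ep-k/(N-2)>0$. The Chernoff bound gives
\[
\frac{(N-2)\Delta^2}{2(p+\Delta)}\le\ln\frac1\delta=o(Np),
\]
so $\Delta=o(p)$. Also $Np\to\infty$ and $B_N(k)\le\delta\le1/3$. The sequence
is therefore admissible, and we may assume $\ep\to\ep_*$. By \eqref{step} and
\eqref{ratio},
\[
\delta=B+(2+o(1))\ep b .
\]
Since $D\le(1+o(1))b$, Theorem \ref{main} bounds $\Lambda_{N,\ep}(k)-B$ by
$(\frac12+o(1))\ep b$ if $\ep_*\ne1/2$, and by $(1+o(1))\ep b$ if $\ep_*=1/2$.
Either bound contradicts $\delta<\Lambda_{N,\ep}(k)$.

(b) When $B_{N-1}(k)=\delta$ and $|\ep-1/2|\ge\eta/2$, the same argument
applies, now with $\delta=B+(1+o(1))\ep b$ and $\ep_*\ne1/2$. In general,
decrease $\ep$ to the value $\tilde\ep$ at which $B_{N-1,\tilde\ep}(k)=\delta$.
We are done unless $|\tilde\ep-1/2|<\eta/2$. In that case $\ep\ge1/2+\eta$ and
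$k<(N-1)(1+\eta)/2$. For large $C_\eta$, the Chernoff bound then gives
$B_{N-2,\ep}(k)\le e^{-(N-2)\eta^2/8}\le\delta$, and part (a) applies.

The last assertion follows from Lemma \ref{reduce}, applied to $u$ and to $-u$.
\end{pf}

We now show that the bounds are sharp. The examples need at most two
parameters.

\begin{theorem}\label{sharp}
\begin{itemize}
\item[(i)] For all $N$, $\ep$ and $k$, $\Lambda_{N,\ep}(k)\ge B_N(k)$.
\item[(ii)] Along every admissible sequence with $\ep\to\ep_*\ne1/2$ and
$N\ep(1-\ep)\to\infty$,
\[
\Lambda_{N,\ep}(k)-B_N(k)\sim\tfrac12\,\ep(1-\ep)\big(b_{N-2}(k)-b_{N-2}(k-1)\big).
\]
\item[(iii)] If $\ep=1/2$, $N$ and $k$ are even, and $B_{N-1}(k)<1/2$, then
$\Lambda_{N,1/2}(k)>B_{N-1}(k)$. Along admissible sequences of this kind,
$\Lambda_{N,1/2}(k)-B_N(k)\sim b_N(k)/2$.
\end{itemize}
\end{theorem}

\begin{pf}
(i) For $A=\{q:Nq_1\bmod1<\ep\}$, the count $S$ is binomial.

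(ii) Take $d=2$ and $A=\{q:(q_1+q_2)\bmod1<\ep\}$. Then $V=0$. The boundary of
$A$ cuts at most $4N$ cells, so $\|a^{[2]}\|^2\ge\sigma^2-1/N$. By
\eqref{pair}, $G_2\sim\sigma^2/2$. The equality in \eqref{expansion}, together
with \eqref{outer}, gives a lower bound matching Theorem \ref{main}.

(iii) Write $N=2n$ and $k=2j$. Let $A\subset[0,1)^2$ be the set where exactly
one coordinate is below $1/2$. Its two squares always contain equally many
sample points. Thus $S=2X$, where
\[
\Pb\{X=i\}=\binom ni^2\Big/\binom{2n}n,\qquad0\le i\le n .
\]
Let $\Pb\{Y=i\}=2^{1-2n}\binom{2n}{2i}$. Pascal's rule gives
$\Pb\{Y\le j\}=B_{N-1}(k)$. Both laws are symmetric about $n/2$. The ratio
$\Pb\{X=i\}/\Pb\{Y=i\}$ is proportional to $\binom{2i}i\binom{2n-2i}{n-i}$.
Passing from $i$ to $i+1$ multiplies it by
\[
\frac{2-1/(i+1)}{2-1/(n-i)},
\]
so it is strictly decreasing in $\min(i,n-i)$. The set $\{\min(i,n-i)\le j\}$
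has probability $2B_{N-1}(k)\in(0,1)$ under the law of $Y$. It therefore has
strictly larger probability under the law of $X$. By symmetry,
$\Pb\{S\le k\}>B_{N-1}(k)$. The asymptotic statement follows from
\eqref{step}, \eqref{ratio} and Theorem \ref{main}.
\end{pf}

\begin{remark}\rm
Fix $\ep$, and let $B_N(k)$ tend to a limit in $(0,1/3)$. If a Latin hypercube
is used with no additional sample, the worst-case loss of confidence has order
$1/N$ for every $\ep\ne1/2$. At the median, with $N$ and $k$ even, it has order
$1/\sqrt N$.
\end{remark}

\begin{remark}\rm
The lower bound on $N$ in Theorem \ref{trade} cannot be omitted. For even $N$,
the set in part (iii) is missed with probability
$1/\binom N{N/2}\sim\sqrt{\pi N/2}\;2^{-N}$. For large $N$ this exceeds
$B_{N-j,1/2}(0)$ for any fixed number $j$ of additional samples.
\end{remark}

\section{Minimum Sample Size}

Fix $\ep$, $\delta$ and the number $k$ of discarded observations. By Theorem
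\ref{iid}, the minimum sample size for independent sampling is
\[
N_{\rm ind}=\min\{N>k:B_{N,\ep}(k)\le\delta\}.
\]
Let $N_{\rm LH}$ be the least integer above $k$ such that every Latin hypercube
of at least that size has risk at most $\delta$, for all $d$ and all measurable
$u$.

\begin{theorem}\label{size}
Let $0<\delta\le1/3$.
\begin{itemize}
\item[(i)] If $N_{\rm ind}(1-\ep)\ge C\ln(1/\delta)$, then
$N_{\rm ind}\le N_{\rm LH}\le N_{\rm ind}+2$.
\item[(ii)] If $|\ep-1/2|\ge\eta$ and
$N_{\rm ind}(1-\ep)\ge C_\eta\ln(1/\delta)$, then
$N_{\rm ind}\le N_{\rm LH}\le N_{\rm ind}+1$. In particular, there is an
absolute $\ep_0>0$ such that this conclusion holds for all $\ep\le\ep_0$, all
$k\ge0$ and all $\delta\le1/3$.
\item[(iii)] The upper bound in (i) is attained for infinitely many $k$, with
suitable $\delta$, when $\ep=1/2$. The same is true of the upper bound in (ii)
for each $\ep\ne1/2$.
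\end{itemize}
\end{theorem}

\begin{pf}
The lower bounds follow from Theorem \ref{sharp}(i). The upper bounds follow
from Theorem \ref{trade}, since $B_N(k)$ decreases in $N$. From
$\delta\ge p^{N_{\rm ind}}$ we get $N_{\rm ind}\,p\ge(p^2/\ep)\ln(1/\delta)$.
The hypothesis of (ii) with $\eta=1/4$ is therefore automatic for small $\ep$.

For (iii), first let $\ep=1/2$. For large even $N$, choose an even $k$ with
$\delta:=B_{N-1}(k)\in[1/4,1/3]$. Then $N_{\rm ind}=N-1$, while
$N_{\rm LH}>N$ by Theorem \ref{sharp}(iii). For $\ep\ne1/2$ and large $N$,
choose $k$ with $\delta:=B_N(k)\in[1/4,1/3]$. Then $N_{\rm ind}=N$, while
$N_{\rm LH}>N$ by Theorem \ref{sharp}(ii).
\end{pf}

\begin{remark}\rm
The constants $C$, $C_\eta$ and $\ep_0$ do not depend on the system, the number
of parameters or the rank. Our proof does not evaluate them. Certifying a
particular numerical design would require an explicit version of Theorem
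\ref{main}.
\end{remark}

\section{Quantity Range and Quantile Intervals}

Two one-sided limits from the same sample enclose the range of the quantity,
with separate control of each tail.

\begin{corollary}
Let $\ep_1+\ep_2<1$. For $i=1,2$, suppose that $(N,\ep_i,\delta_i,k_i)$
satisfies the hypotheses of Theorem \ref{trade}. Then, for every $d$ and every
measurable $u$,
\[
\Pb\big\{\Pb_q\{\hat u_{k_1+1}\le u(q)\le\hat u_{N-k_2}\}\ge1-\ep_1-\ep_2\big\}
\ge1-\delta_1-\delta_2 .
\]
\end{corollary}

\begin{pf}
Add the two risks in Theorem \ref{trade}.
\end{pf}

Wilks' two-sided formula \cite[Corollary 2]{CZ} does not divide the excluded
probability between the tails in advance, and we make no claim about it. The
classical confidence interval for a quantile does carry over.

\begin{corollary}
Let $0<\alpha<1$, and let $\gamma$ satisfy $\Pb\{u(q)\le\gamma\}\ge\alpha$ and
$\Pb\{u(q)\ge\gamma\}\ge1-\alpha$. Let $\delta_1,\delta_2\in(0,1/3]$, and
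suppose that
\[
B_{N-2,\alpha}(k_1)\le\delta_1,\qquad B_{N-2,1-\alpha}(k_2)\le\delta_2,\qquad
N\min(\alpha,1-\alpha)\ge C\max_i\ln\frac1{\delta_i}.
\]
Then, for a Latin hypercube sample in any dimension,
\[
\Pb\{\hat u_{k_1+1}\le\gamma\le\hat u_{N-k_2}\}\ge1-\delta_1-\delta_2 .
\]
\end{corollary}

\begin{pf}
The interval misses $\gamma$ only if $\{u\le\gamma\}$ contains at most $k_1$
sample points or $\{u\ge\gamma\}$ contains at most $k_2$. These events have
probabilities at most $\Lambda_{N,\alpha}(k_1)$ and
$\Lambda_{N,1-\alpha}(k_2)$. Apply Theorem \ref{trade}(a).
\end{pf}

\begin{thebibliography}{99}\small

\bibitem{AW} A. N. Avramidis and J. R. Wilson, Correlation-induction techniques
for estimating quantiles in simulation experiments, \emph{Oper. Res.} 46
(1998), 574--591.

\bibitem{BCLM} F. Barthe, D. Cordero-Erausquin, M. Ledoux and B. Maurey,
Correlation and Brascamp--Lieb inequalities for Markov semigroups,
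\emph{Int. Math. Res. Not.} (2011); arXiv:0907.2858.

\bibitem{BS} A. Barvinok and A. Samorodnitsky, Computing the partition function
for perfect matchings in a hypergraph, \emph{Combin. Probab. Comput.} 20
(2011); arXiv:1009.2397.

\bibitem{BC} A. Bristiel and P. Caputo, Entropy inequalities for random walks
and permutations, arXiv:2109.06009.

\bibitem{CLL} E. Carlen, E. H. Lieb and M. Loss, An inequality of Hadamard type
for permanents, \emph{Methods Appl. Anal.} 13 (2006), 1--17.

\bibitem{CZ} X. Chen and K. Zhou, Order statistics and probabilistic robust
control, \emph{Systems Control Lett.} 35 (1998), 175--182; arXiv version, May
2008.

\bibitem{Darroch} J. N. Darroch, On the distribution of the number of successes
in independent trials, \emph{Ann. Math. Statist.} 35 (1964), 1317--1321.

\bibitem{DiG} I. Dinur and K. Golubev, Direct sum testing: the general case,
\emph{Proc. APPROX/RANDOM}, 2019.

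\bibitem{DG} B. Doerr and M. Gnewuch, On negative dependence properties of
Latin hypercube samples and scrambled nets, \emph{J. Complexity} 67 (2021);
arXiv:2104.10799.

\bibitem{DN} H. Dong and M. K. Nakayama, Quantile estimation with Latin
hypercube sampling, \emph{Oper. Res.} 65 (2017), 1678--1695.

\bibitem{GH} M. Gnewuch and N. Hebbinghaus, Discrepancy bounds for a class of
negatively dependent random points including Latin hypercube samples,
\emph{Ann. Appl. Probab.} 31 (2021), 1944--1965.

\bibitem{HN} Y. Han and J. Niles-Weed, Approximate independence of permutation
mixtures, arXiv preprint, 2024.

\bibitem{Hoeffding} W. Hoeffding, On the distribution of the number of
successes in independent trials, \emph{Ann. Math. Statist.} 27 (1956),
713--721.

\bibitem{KT} P. Khargonekar and A. Tikku, Randomized algorithms for robust
control analysis and synthesis have polynomial complexity, \emph{Proc. 35th
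IEEE Conf. Decision and Control}, 1996.

\bibitem{Levin} B. Ya. Levin, \emph{Distribution of Zeros of Entire Functions},
American Mathematical Society, 1980.

\bibitem{Loh} W.-L. Loh, On Latin hypercube sampling, \emph{Ann. Statist.} 24
(1996), 2058--2080.

\bibitem{MBC} M. D. McKay, R. J. Beckman and W. J. Conover, A comparison of
three methods for selecting values of input variables in the analysis of output
from a computer code, \emph{Technometrics} 21 (1979), 239--245.

\bibitem{Owen92} A. B. Owen, A central limit theorem for Latin hypercube
sampling, \emph{J. Roy. Statist. Soc. Ser. B} 54 (1992), 541--551.

\bibitem{Owen97} A. B. Owen, Monte Carlo variance of scrambled net quadrature,
\emph{SIAM J. Numer. Anal.} 34 (1997), 1884--1910.

\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane},
Cambridge University Press, 1995.

\bibitem{Roos} B. Roos, Binomial approximation to the Poisson binomial
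distribution: the Krawtchouk expansion, \emph{Theory Probab. Appl.} 45 (2001),
258--272.

\bibitem{ST} H. Scheff\'e and J. W. Tukey, Non-parametric estimation. I.
Validation of order statistics, \emph{Ann. Math. Statist.} 16 (1945), 187--192.

\bibitem{Stein} M. Stein, Large sample properties of simulations using Latin
hypercube sampling, \emph{Technometrics} 29 (1987), 143--151.

\bibitem{Teicher} H. Teicher, An inequality on Poisson probabilities,
\emph{Ann. Math. Statist.} 26 (1955), 147--149.

\bibitem{TBD} R. Tempo, E. W. Bai and F. Dabbene, Probabilistic robustness
analysis: explicit bounds for the minimum number of samples, \emph{Systems
Control Lett.} 30 (1997), 237--242.

\bibitem{Wilks} S. S. Wilks, Determination of sample sizes for setting
tolerance limits, \emph{Ann. Math. Statist.} 12 (1941), 91--96.

\end{thebibliography}

\end{document}
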